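# The Majorization-Projection Method Finds the Global Minimizer of the Penalized Stress on Dense Random Sensor Networks with Small Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—The SQREDM method of Zhou, Xiu and Qi minimizes a penalized form of Kruskal's stress under box constraints. Its accumulation points are known to be stationary. We prove that it solves the penalized problem globally on random sensor networks. The model has $n$ uniform points in a cube of fixed dimension $r\ge2$, a fixed radio range $R<1/2$, and the box constraints implied by that range. The relative range errors are independent, centred, and bounded by a small constant independent of $n$. With high probability, for every penalty parameter $1\le\rho\le n^{3/2}/\log n$, the global minimizer is unique. Started from shortest paths, with a warm-up that doubles the penalty, SQREDM converges to it linearly and reaches accuracy $\epsilon$ in $O(\rho\log(n/\epsilon))$ iterations. In this range the known $\rho^{-1}$ bound on the squared infeasibility improves to $\rho^{-2}$. We also give a deterministic theorem for rigid instances of small stress.**

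***Index Terms*—Raw stress, Euclidean distance matrix, majorization-minimization, global optimality, error bound, sensor network localization.**

## I. Introduction

Stress minimization looks for $n$ points in $\mathbb R^r$ whose distances fit given dissimilarities $\delta_{ij}\ge0$ with weights $W_{ij}\ge0$. Zhou, Xiu and Qi [1] pose it in terms of the symmetric matrix $D$ of squared distances:
$$\min\ f(D):=\sum_{i,j}W_{ij}\big(\sqrt{D_{ij}}-\delta_{ij}\big)^2\quad\text{s.t. } D\in\mathcal M\cap\mathcal B. \tag{1}$$
Here $\mathcal B=\{D: L\le D\le U\}$ is a bounded box of nonnegative matrices with zero diagonal. With $J=I-\mathbf 1\mathbf 1^T/n$ and $G(P):=-JPJ$, the rank constraint is given by
$$\mathcal M:=\{P=P^T:\ G(P)\succeq0,\ \operatorname{rank}G(P)\le r\}.$$
This is the set $-\mathcal K^n_+(r)$ of [1]. We write $\|\cdot\|$ for the Frobenius or Euclidean norm and $\|\cdot\|_2$ for the spectral norm.

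The penalized problem is
$$\min_{D\in\mathcal B}\ F_\rho(D):=f(D)+\rho g(D),\qquad g(D):=\tfrac12\operatorname{dist}^2(D,\mathcal M). \tag{2}$$
Let $\Pi(D)$ be any nearest point to $D$ in $\mathcal M$. The SQREDM iteration can be written as
$$P^k=\Pi(D^k),\qquad D^{k+1}=\arg\min_{D\in\mathcal B}\ f(D)+\tfrac\rho2\|D-P^k\|^2. \tag{3}$$

The main theorem of [1], Theorem 3.7 there, shows that every accumulation point is stationary for (2), and that the sequence converges if one of them is isolated. If $D^0$ is feasible for (1), the accumulation points also satisfy $g\le f(D^0)/\rho$. The theorem does not say which stationary point is reached, or how quickly. This paper answers both questions for a bounded-noise version of the random network model used in the experiments of [1].

### A. Literature Review

**(a) Convergence of the penalty method.** The scheme has been adapted to robust embedding [2] and to localization with angle measurements [3]. The recent paper [3] points out that its guarantee is stationarity and not global optimality. Kurdyka–Łojasiewicz theory [4] gives convergence of whole sequences for semialgebraic descent methods, again to critical points. Local linear convergence of alternating projections is well understood [5], and the closest precedents for Sect. III are that theory and the local analysis of matrix completion in [6].

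**(b) Localization from short distances.** For random geometric graphs, error bounds are available for shortest-path scaling [7], for a semidefinite relaxation [8], and for sequential lateration and minimizers of the squared stress [9]. Reconstruction from the graph alone is studied in [10]. Benign landscapes for the squared stress have been obtained by raising the embedding dimension [11], [12]. A basin of attraction under the radio-range rule is observed numerically in [13]. That missing edges carry information about positions is a familiar idea [14]. We know of no earlier theorem giving global optimality of SQREDM on these networks.

### B. Our Approach and Main Contributions

Embedding a weighted graph in a fixed dimension is NP-hard [15], so efficient global guarantees call for assumptions on the data. Our hypotheses are therefore stronger than those of [1, Thm. 3.7], which covers essentially arbitrary data.

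(i) Suppose some feasible matrix has small stress and satisfies a curvature and a rigidity condition. Then (2) has a unique global minimizer, and SQREDM converges to it linearly from an explicit ball (Theorem 3.3).

(ii) Consider random networks with fixed radio range and small, bounded, independent, centred noise. With high probability the same conclusion holds for all $1\le\rho\le n^{3/2}/\log n$. The ball is reached from the shortest-path matrix, which need not be feasible, by doubling the penalty (Theorem 4.6).

(iii) In the setting of (ii), the limit satisfies $g=O(n^2/\rho^2)$ and has stress no larger than the optimal value of (1). At the largest $\rho$, its root mean square position error is $O(\log n/n)$.

The main difficulty is that the multiplier $\rho(D-\Pi(D))$ of a minimizer must be small compared with $n$. Curvature of $f$ gives this for $\rho\le n$. To go further, we show that the box constraints on pairs whose distance is within $O(\log n/n)$ of the radio range already make the network rigid. Each sensor belongs to only $O(\log n)$ such pairs, and each constraint is one-sided.

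### C. Organization of the Paper

Sect. II describes the geometry of $\mathcal M$. Sect. III gives the deterministic theory. Sect. IV treats random networks and proves the main theorem. Sect. V concludes.

## II. The Rank Constraint and Its Local Geometry

Fix a reference matrix $D^*\in\mathcal M\cap\mathcal B$, which need not be optimal. Suppose that the $r$th largest eigenvalue $\lambda$ of $G(D^*)$ is positive. Let $\Omega$ be a symmetric set of index pairs, and let $D_\Omega$ be $D$ with the entries outside $\Omega$ set to zero. Sects. II and III use two assumptions.

**Assumption 1 (curvature).** For some $\mu>0$, the function $f(D)-\frac\mu2\|D_\Omega\|^2$ is convex on $\mathcal B$.

**Assumption 2 (rigidity).** For some $\kappa\in(0,1]$ and all $P\in\mathcal M$,
$$\|(P-D^*)_\Omega\|\ge\kappa\min\{\|P-D^*\|,\lambda\}.$$

Differentiating twice shows that Assumption 1 holds if $\mu\le W_{ij}\delta_{ij}/(2U_{ij}^{3/2})$ on $\Omega$.

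Every $P\in\mathcal M$ has the form $-G(P)+\mathbf 1b^T+b\mathbf 1^T$, so its rank is at most $r+2$. Suppose $P_0\in\mathcal M$ and $G(P_0)$ has rank $r$. Let $Q_0$ be the orthogonal projector onto the vectors orthogonal to $\mathbf 1$ and to the range of $G(P_0)$. Put $\mathcal T(P_0):=\{Z=Z^T:Q_0ZQ_0=0\}$.

*Lemma 2.1:* Let $P,P'\in\mathcal M$ lie within distance $s\le\lambda/2$ of $D^*$.

(i) If $P$ is a nearest point to $D$ in $\mathcal M$, then $|\langle D-P,P'-P\rangle|\le\frac4\lambda\|D-P\|\,\|P'-P\|^2$.

(ii) We have $P-D^*=Z+N$ with $Z\in\mathcal T(D^*)$ and $\|N\|\le\frac2\lambda\|P-D^*\|^2$.

(iii) If $s\le\kappa\lambda/24$, then $\|(P-P')_\Omega\|\ge\frac\kappa2\|P-P'\|$.

*Proof:* Take $P_0$ as above, and let $\lambda_0>0$ be the $r$th eigenvalue of $G(P_0)$. Split $\mathbf 1^\perp$ into the range of $G(P_0)$ and its complement. Let $G_{11},G_{12},G_{22}$ be the corresponding blocks of $G(Y)$.

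If $\|Y-P_0\|\le\lambda_0/2$, then $G_{11}\succeq(\lambda_0/2)I$, and $Y\in\mathcal M$ exactly when $G_{22}=G_{12}^TG_{11}^{-1}G_{12}$. Thus $\mathcal M$ is a smooth manifold near $P_0$ with tangent space $\mathcal T(P_0)$. For such $Y\in\mathcal M$,
$$\|Q_0(Y-P_0)Q_0\|=\|G_{22}\|\le\frac{2}{\lambda_0}\|Y-P_0\|^2.$$
The bound is trivial when $\|Y-P_0\|>\lambda_0/2$.

The choice $P_0=D^*$ gives (ii). The choice $P_0=P$ gives (i), since then $\lambda_0\ge\lambda/2$ and $D-P\perp\mathcal T(P)$.

For (iii), take $P_0=D^*$. On the ball of radius $s$, the map $Y\mapsto G_{12}^TG_{11}^{-1}G_{12}$ has Lipschitz constant at most $4s/\lambda+4s^2/\lambda^2\le\kappa/4$. Hence $P-P'=Z+N$ with $Z\in\mathcal T(D^*)$ and $\|N\|\le\frac\kappa4\|P-P'\|$. Assumption 2, applied along curves in $\mathcal M$ through $D^*$, gives $\|Z_\Omega\|\ge\kappa\|Z\|$. Therefore $\|(P-P')_\Omega\|\ge\kappa\|P-P'\|-2\|N\|$, which proves (iii). ■

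## III. Convergence to the Global Minimizer: Deterministic Theory

The rate and the radius of convergence are governed by
$$\theta=\theta_\rho:=\frac{2\mu\kappa^2}{2\mu+\rho}\le\kappa^2,\qquad s=s_\rho:=\frac{\sqrt\theta\,\lambda}{100}. \tag{4}$$
Problem (2) has a global minimizer by compactness. For any such minimizer $\widehat D$, write
$$\widehat P:=\Pi(\widehat D),\qquad \widehat V:=\widehat D-\widehat P,\qquad \widehat E:=\widehat P-D^*.$$
The function $f+\frac\rho2\|\cdot-\widehat P\|^2$ majorizes $F_\rho$ and agrees with it at $\widehat D$. Hence $\widehat D$ is a fixed point of (3).

### A. Location of the Global Minimizers

*Proposition 3.1:* Suppose $f(D^*)<\rho\theta\lambda^2/16$. Then every global minimizer satisfies
$$\|\widehat V\|^2\le\frac{2f(D^*)}{\rho},\qquad\|\widehat E\|^2\le\frac{16f(D^*)}{\rho\theta}. \tag{5}$$
If $\Xi$ is a subgradient of $f$ at $D^*$, then also
$$\frac\rho4\max\{\theta\|\widehat E\|^2,\|\widehat V\|^2\}\le\frac{\|\Xi\|^2}\rho+\sqrt{2r+4}\,\|\Xi\|_2\|\widehat E\|. \tag{6}$$

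*Proof:* Optimality gives $f(\widehat D)+\frac\rho2\|\widehat V\|^2\le f(D^*)$, and hence the first bound. Put
$$\Gamma:=\tfrac\mu2\|(\widehat D-D^*)_\Omega\|^2+\tfrac\rho4\|\widehat V\|^2.$$
By Cauchy–Schwarz and Assumption 2,
$$\Gamma\ge\frac{\|\widehat E_\Omega\|^2}{2/\mu+4/\rho}\ge\frac{\rho\theta}4\min\{\|\widehat E\|,\lambda\}^2.$$
Since $f\ge0$ at the midpoint of $\widehat D$ and $D^*$, Assumption 1 gives $\frac\mu2\|(\widehat D-D^*)_\Omega\|^2\le2f(\widehat D)+2f(D^*)$. Thus $\Gamma\le4f(D^*)$. This forces $\|\widehat E\|<\lambda$ and proves (5). It also shows that the left side of (6) is at most $\Gamma$.

Finally, Assumption 1 and optimality give
$$\Gamma+\tfrac\rho4\|\widehat V\|^2\le-\langle\Xi,\widehat V\rangle-\langle\Xi,\widehat E\rangle.$$
Now use $|\langle\Xi,\widehat V\rangle|\le\|\Xi\|^2/\rho+\frac\rho4\|\widehat V\|^2$ and $\operatorname{rank}\widehat E\le2r+4$. ■

### B. Contraction of the Iteration

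*Proposition 3.2:* Suppose every global minimizer of (2) satisfies
$$\|\widehat D-D^*\|\le s/4,\qquad\|\widehat V\|\le\theta\lambda/400. \tag{7}$$
Then the minimizer is unique, and every sequence (3) with $\|D^0-D^*\|\le s$ satisfies
$$\|D^k-\widehat D\|\le3s\,e^{-\theta k/16},\qquad k\ge0. \tag{8}$$

*Proof:* Fix a minimizer and put $E^k:=P^k-\widehat P$. By (7), $\|\widehat V\|\le s/4$ and $\|\widehat P-D^*\|\le s/2$. Every $D$ satisfies $\|\Pi(D)-\widehat P\|\le2\|D-\widehat P\|$, so $\|E^0\|\le3s$. Assume inductively that $\|E^k\|\le3s$, and let $A:=D^{k+1}-\widehat D$.

We first treat the box step. Subtracting the optimality conditions in (3) for $D^{k+1}$ and $\widehat D$, and using Assumption 1, gives
$$\langle E^k-A,A\rangle\ge(\mu/\rho)\|A_\Omega\|^2.$$
Consequently
$$\begin{aligned}\|A\|^2&\le\|E^k\|^2-\|E^k-A\|^2-\tfrac{2\mu}\rho\|A_\Omega\|^2\\&\le\|E^k\|^2-\tfrac{2\mu}{2\mu+\rho}\|E^k_\Omega\|^2\ \le\ (1-\theta/4)\|E^k\|^2.\end{aligned} \tag{9}$$
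The last step is Lemma 2.1(iii), which applies because $3.5s\le\kappa\lambda/24$.

We next treat the projection step. We have $\|E^{k+1}\|\le2(\|A\|+\|\widehat V\|)\le7s$. Write $A=E^{k+1}+S$, where $S=(D^{k+1}-P^{k+1})-\widehat V$. Lemma 2.1(i), used at $P^{k+1}$ and at $\widehat P$, yields
$$|\langle E^{k+1},S\rangle|\le\tfrac4\lambda\big(2\|\widehat V\|+\|S\|\big)\|E^{k+1}\|^2.$$
Expand $\|A\|^2$ and minimize the resulting lower bound over $\|S\|$. This gives
$$\|A\|^2\ge\Big(1-\frac{16\|\widehat V\|}\lambda-\frac{16\|E^{k+1}\|^2}{\lambda^2}\Big)\|E^{k+1}\|^2\ge(1-\theta/8)\|E^{k+1}\|^2.$$
With (9) we obtain $\|E^{k+1}\|^2\le(1-\theta/8)\|E^k\|^2$. This closes the induction, and (9) then gives (8).

Any other global minimizer is a fixed point within distance $s$ of $D^*$. By (8) it equals $\widehat D$. ■

*Theorem 3.3:* Suppose Assumptions 1 and 2 hold and $f(D^*)\le10^{-7}\rho\theta^2\lambda^2$. Then (2) has a unique global minimizer $\widehat D$, and (8) holds whenever $\|D^0-D^*\|\le s$.

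*Proof:* By (5), $\|\widehat V\|\le5\cdot10^{-4}\theta\lambda$ and $\|\widehat E\|\le1.3\cdot10^{-3}\sqrt\theta\lambda$. These bounds imply (7). ■

## IV. Random Sensor Networks

### A. The Model

Fix $r\ge2$ and $0<R<1/2$. Let $x_1,\dots,x_n$ be independent and uniform in $\mathcal Q=[0,1]^r$. Put $d_{ij}=\|x_i-x_j\|$ and $D^*_{ij}=d_{ij}^2$.

For $i\ne j$ with $d_{ij}\le R$, set
$$W_{ij}=1,\qquad\delta_{ij}=d_{ij}(1+\xi_{ij}).$$
All other weights are zero. Given the points, the errors $\xi_{ij}=\xi_{ji}$, $i<j$, are independent, have mean zero, and satisfy $|\xi_{ij}|\le\sigma\le1/2$.

We call the box $\mathcal B$ *admissible* if it contains $D^*$ and
$$U_{ij}\le R^2\ \text{ when }d_{ij}\le R,\qquad L_{ij}\ge R^2\ \text{ when }d_{ij}>R.$$
These are the radio-range bounds of [1, Example 4.1]. Any further valid bounds may be added.

From now on, $c$ and $C$ are positive constants that depend only on $r$ and $R$ and may change from line to line. We take $n$ large, and "w.h.p." means with probability $1-O(n^{-2})$. A *grid* is a partition of $\mathcal Q$ into congruent cubes. We identify a cube with the indices of the points in it.

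### B. Curvature and Rigidity

*Lemma 4.1:* Let $\Omega=\{(i,j):R/4\le d_{ij}\le R\}$. For every admissible box, Assumption 1 holds with $\mu=1/(16R^2)$. W.h.p., $n/12\le\lambda\le n$ and Assumption 2 holds with a constant $\kappa=\kappa(r,R)$.

*Proof:* On $\Omega$ we have $\delta_{ij}\ge R/8$ and $U_{ij}\le R^2$, which gives $\mu$. The number $\lambda/(2n)$ is the least eigenvalue of the sample covariance, which concentrates at $I/12$.

Take a grid whose cubes have diameter at most $R/20$. With $\phi(x)=(1,x,\|x\|^2)$, we have $D^*_{ij}=\phi(x_i)^T\Lambda\phi(x_j)$ for a fixed invertible matrix $\Lambda$. The components of $\phi$ are linearly independent on each cube. By Hoeffding's inequality, w.h.p. every block of $D^*$ indexed by two cubes has rank $r+2$, with its nonzero singular values in $[cn,Cn]$.

Let $P\in\mathcal M$, $E=P-D^*$ and $e=\|E_\Omega\|$. Consider four cubes, labelled $1,\dots,4$, such that the blocks $E_{12},E_{32},E_{34}$ have norm at most $C_1e$. If $e/n$ is small in terms of $C_1$, the $(r+2)$th singular value of $P_{32}$ is at least $cn/2$. Since $\operatorname{rank}P\le r+2$, the classical skeleton identity gives
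$$P_{14}=P_{12}P_{32}^\dagger P_{34},$$
and the same identity holds for $D^*$. For matrices of equal rank, $\|X^\dagger-Y^\dagger\|\le3\|X^\dagger\|_2\|Y^\dagger\|_2\|X-Y\|$ by [16]. Hence $\|E_{14}\|\le CC_1e$.

Call two cubes adjacent if all distances between them lie in $[R/4,R]$. Their block of $E$ then has norm at most $e$. Two cubes that touch at $x$ are both adjacent to any cube containing a point at distance $R/2$ from $x$, so the adjacency graph is connected. An equilateral triangle of side $R/2$ gives a triangle in this graph. Any two cubes, equal or not, are therefore joined by a walk of bounded odd length.

Induction along these walks gives $\|E\|\le Ce$ whenever $e\le cn$. Otherwise $e\ge c\lambda$. ■

### C. An Error Bound from the Box Constraints

Let $\omega_a$ be surface measure on the sphere $\{\|z\|=a\}$. Define a symmetric measure $\pi$ on $\mathcal Q\times\mathcal Q$ by
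$$\int F\,d\pi=\int_{\mathcal Q}\int F(x,x+z)1_{\mathcal Q}(x+z)\,d\omega_R(z)\,dx.$$
Since $R<1/2$, the set $\mathcal Q-x$ contains an orthant of the sphere of radius $R$. Hence
$$M(x):=\int zz^T1_{\mathcal Q}(x+z)\,d\omega_R(z)\succeq cI,\qquad x\in\mathcal Q. \tag{10}$$

For $r\ge2$, the Fourier transform of a smooth multiple of $\omega_R$ tends to zero at infinity [17, Ch. VIII]. Convolution with such a measure, restricted to $L^2(\mathcal Q)$, is thus a norm limit of Hilbert–Schmidt operators and is compact.

Let $\mathcal R=\{x\mapsto Ax+b:A^T=-A\}$ be the space of infinitesimal rigid motions. The next lemma is an infinitesimal analogue of the Beckman–Quarles theorem [18], by which maps preserving one distance are isometries.

*Lemma 4.2:* For all $u\in L^2(\mathcal Q;\mathbb R^r)$,
$$\int\langle x-y,u(x)-u(y)\rangle^2d\pi\ge c\operatorname{dist}^2_{L^2}(u,\mathcal R).$$

*Proof:* The form equals $2\int u^TMu\,dx$ minus the form of a compact operator. By (10), it is given by a nonnegative Fredholm operator, so it is coercive on the orthogonal complement of its kernel. It remains to show that the kernel is contained in $\mathcal R$.

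Let $u$ be in the kernel and mollify it at a small scale $\epsilon$. The result, still denoted $u$, is smooth on $\mathcal Q_\epsilon=(\epsilon,1-\epsilon)^r$. It satisfies $\langle x-y,u(x)-u(y)\rangle=0$ for all $x,y\in\mathcal Q_\epsilon$ at distance $R$.

Fix $x\in\mathcal Q_\epsilon$, and let $S$ be the symmetric part of the Jacobian of $u$ at $x$. There is a nonempty open set of unit vectors $e$ with $y=x+Re\in\mathcal Q_\epsilon$. Take such an $e$ and a unit vector $\tau\perp e$, and put $e_\varphi=e\cos\varphi+\tau\sin\varphi$. For small $\varphi$,
$$\langle e_\varphi,u(y-Re_\varphi)\rangle=\langle e_\varphi,u(y)\rangle.$$
The operator $d^2/d\varphi^2+1$ annihilates the right side. Applying it to the left side at $\varphi=0$ gives
$$e^TSe-2\tau^TS\tau+R\langle e,\partial_\tau^2u(x)\rangle=0.$$

Now keep $x$ fixed and rotate $(e,\tau)$ in its plane. The left side is a trigonometric polynomial in the angle. It vanishes on an interval, and hence identically. A half turn changes only the sign of the last term, so $e^TSe=2\tau^TS\tau$ at every angle. A quarter turn then gives $\tau^TS\tau=2e^TSe$.

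Thus $e^TSe=0$ on an open set of directions, and $S=0$. A field with skew Jacobian on $\mathcal Q_\epsilon$ belongs to $\mathcal R$. Letting $\epsilon\to0$ finishes the proof. ■

We now pass to the sample. For $t>0$, define the inner and outer shell kernels
$$h^+(x,y)=t^{-1}1\{R-t<\|x-y\|\le R\},\qquad h^-(x,y)=t^{-1}1\{R<\|x-y\|\le R+t\}.$$
Take a *coarse* grid with cubes of diameter $\eta<R$, and a *fine* grid refining it. For fine cubes $A',B'$, let $\bar h$ equal $\pi(A'\times B')/(\operatorname{vol}A'\operatorname{vol}B')$ on $A'\times B'$. Put $H^\pm_{ij}=h^\pm(x_i,x_j)/n$ and $\bar H_{ij}=\bar h(x_i,x_j)/n$.

*Lemma 4.3:* Given the coarse grid and $\epsilon\in(0,1)$, there are a fine grid and a constant $K$ such that the following hold w.h.p. for $t=K\log n/n$.

(i) Each fine cube $A'$ holds between $\frac n2\operatorname{vol}A'$ and $2n\operatorname{vol}A'$ points. Also $\sum_j(h^\pm+\bar h)(x,x_j)\le Cn$ for all $x\in\mathcal Q$.

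(ii) $\big|\sum_{j\in B}(H^\pm-\bar H)_{ij}\big|\le\epsilon$ for every $i$ and every coarse cube $B$.

(iii) $\|H^\pm-\bar H\|_2\le\epsilon$.

*Proof:* Put $\chi=h^\pm-\bar h$ and $\epsilon'=\epsilon/25$. We first show that, for a fine enough grid and all small $t$,
$$\|\chi\|_{L^2\to L^2}\le\epsilon',\qquad\Big|\int_B\chi(x,y)\,dy\Big|\le\epsilon'\quad\text{for all }x\text{ and coarse }B. \tag{11}$$

Let $\mathcal A$ be convolution with $\omega_R$ on $L^2(\mathcal Q)$. The operator with kernel $h^\pm$ is an average of convolutions with $\omega_a$, $|a-R|\le t$. The transforms $\widehat\omega_a(\zeta)=a^{r-1}\widehat\omega_1(a\zeta)$ converge uniformly as $a\to R$, so this operator tends to $\mathcal A$ in norm. The operator with kernel $\bar h$ is the compression of $\mathcal A$ to functions constant on fine cubes. It tends to $\mathcal A$ in norm under refinement because $\mathcal A$ is compact. This proves the first bound in (11).

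The function $(x,a)\mapsto\omega_a(B-x)$ is uniformly continuous for $x\in\mathcal Q$ and $a$ near $R$, since spheres meet $\partial B$ in null sets. Both $\int_Bh^\pm dy$ and $\int_B\bar h\,dy$ are local averages of it. This proves the second bound.

For large $n$ we also have $|\chi|\le1/t$ and $\int(h^\pm+\bar h)\,dy\le C$. Bernstein's inequality, conditionally on $x_i$, bounds the failure probability of each inequality in (ii) by $2e^{-c\epsilon^2nt}$. The counts in (i), and with them the bound for $\bar h$, follow from Chernoff's inequality. For $h^\pm$, apply that inequality at the $O(n^r)$ points of a $t$-net, widening the shells by $t$ on each side. A large $K$ and a union bound give (i) and (ii).

For (iii) we use a matrix Chernoff bound. Let $v_1,\dots,v_m$, $m\le n$, be independent random vectors with $\|v_j\|^2\le b$, and let $\Sigma=\sum_j\mathbb E\,v_j\otimes v_j$. If $a\ge\max\{2b,6\|\Sigma\|_2\}$, then [19, Thm. 7.2.1] gives
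$$\mathbb P\Big\{\Big\|\sum_jv_j\otimes v_j\Big\|_2>a\Big\}\le\frac{2\operatorname{tr}\Sigma}{\|\Sigma\|_2}\Big(\frac{e\|\Sigma\|_2}a\Big)^{a/b}\le6n\,2^{-a/b}. \tag{12}$$
The final bound extends to $L^2(\mathcal Q)$ by finite-dimensional projection.

The matrix $Y=(\chi(x_i,x_j))$ has zero diagonal. By the usual decoupling identity, $Y$ is four times the average over all index subsets $I$ of the zero-padded blocks $Y_{I,I^c}$.

Fix $I$. The functions $\chi(\cdot,x_j)$, $j\in I^c$, have squared norm at most $C/t$. By (11) and (12), their Gram matrix has norm at most $6\epsilon'^2n$, except with probability $6n2^{-c\epsilon^2nt}$.

Condition on points $(x_j)_{j\in I^c}$ for which this holds and $\sup_x\sum_{j\in I^c}|\chi(x,x_j)|\le Cn$. The rows of $Y_{I,I^c}$ are then independent, with squared norm at most $Cn/t$. Their second moment matrix is the Gram matrix just bounded. A second use of (12) gives $\|Y_{I,I^c}\|_2\le6\epsilon'n$, with a failure probability of the same form.

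For large $K$, the probability that (i) holds and this block bound fails is therefore at most $n^{-3}$. By Markov's inequality, w.h.p. the block bound fails for at most a fraction $1/n$ of the sets $I$. For those sets, (i) gives $\|Y_{I,I^c}\|_2\le Cn$. Hence $\|Y\|_2\le24\epsilon'n+4C\le\epsilon n$. ■

The next result turns these spectral estimates into a one-sided inequality. The use of the map $a\mapsto a|a|$ to pass between first and second powers is borrowed from Matoušek's extrapolation argument [20]. We write $a_+=\max\{a,0\}$.

*Proposition 4.4:* There is $K=K(r,R)$ such that, for $t=K\log n/n$, the following holds w.h.p. The row sums of $H^\pm$ are at most $C$. For all $u_1,\dots,u_n\in\mathbb R^r$, with $Z^u_{ij}:=\langle x_i-x_j,u_i-u_j\rangle$,
$$\min_{v\in\mathcal R}\sum_i\|u_i-v(x_i)\|^2\le C\nu(u)^2,\qquad \nu(u)^2:=\sum_{\pm}\sum_{i,j}H^\pm_{ij}(\pm Z^u_{ij})_+^2.$$

*Proof:* We work on the event of Lemma 4.3 and choose $\eta$ and $\epsilon$ at the end. No constant $c$ or $C$ below depends on them. Subtracting a field in $\mathcal R$ leaves $Z^u$ unchanged. We may therefore assume that the minimum is attained at $v=0$ and that $\sum\|u_i\|^2=1$.

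Let $e(x,y)$ be the difference of the centres of the coarse cubes containing $x$ and $y$, so that $\|e(x,y)-(x-y)\|\le\eta$. Put $e_{ij}=e(x_i,x_j)$ and
$$\alpha_{ij}=\langle e_{ij},u_i\rangle,\qquad\beta_{ij}=\langle e_{ij},u_j\rangle,\qquad\Psi=\sum_{i,j}\bar H_{ij}(\alpha_{ij}-\beta_{ij})^2.$$

*Step 1: a lower bound for $\Psi$.* On each fine cube, let $\bar u$ equal the mean of the $u_i$ in that cube. Put $w_i=u_i-\bar u(x_i)$. Lemma 4.3(i) gives $n\|\bar u\|_{L^2}^2\le2$. Both $\bar H_{ij}$ and $e_{ij}$ are constant on pairs of fine cubes, so the cross terms vanish and
$$\Psi=\sum_{i,j}\bar H_{ij}\langle e_{ij},\bar u(x_i)-\bar u(x_j)\rangle^2+2\sum_{i,j}\bar H_{ij}\langle e_{ij},w_i\rangle^2.$$
The first sum is at least $\frac n4\int\langle e(x,y),\bar u(x)-\bar u(y)\rangle^2d\pi$. For $i$ in a fine cube $A'$,
$$\sum_j\bar H_{ij}\langle e_{ij},w_i\rangle^2\ge\frac1{2\operatorname{vol}A'}\int_{A'\times\mathcal Q}\langle e(x,y),w_i\rangle^2d\pi.$$
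Replace $e(x,y)$ by $x-y$ in both integrals, and use Lemma 4.2 and (10). This gives
$$\Psi\ge c\Big(n\|\bar u-v\|_{L^2}^2+\sum_i\|w_i\|^2\Big)-C\eta^2,$$
where $v$ is the $L^2$ projection of $\bar u$ onto $\mathcal R$.

The affine field $v$ has $L^2$ norm at most $\sqrt{2/n}$, so its Lipschitz constant is at most $C/\sqrt n$. Therefore
$$1\le\sum_i\|u_i-v(x_i)\|^2\le C\Big(\sum_i\|w_i\|^2+n\|\bar u-v\|_{L^2}^2+\eta^2\Big).$$
It follows that $\Psi\ge c-C\eta^2$.

*Step 2: a comparison inequality.* Let $Y$ be a matrix whose spectral norm, row sums and column sums are at most $\epsilon$ in absolute value. We claim that, for all real $a_i,b_j$,
$$\Big|\sum_{i,j}Y_{ij}(a_i-b_j)_+\Big|\le2\epsilon\Big(\sum_i|a_i|+\sum_j|b_j|\Big). \tag{13}$$
Indeed,
$$(a-b)_+=\int_0^\infty\big[1_{a>z}(1-1_{b>z})+1_{b<-z}(1-1_{a<-z})\big]dz.$$
For index sets $I,I'$ we have $|\mathbf 1_I^TY\mathbf 1|\le\epsilon|I|$, $|\mathbf 1^TY\mathbf 1_{I'}|\le\epsilon|I'|$ and $|\mathbf 1_I^TY\mathbf 1_{I'}|\le\epsilon(|I|+|I'|)/2$. Applying these to the level sets and integrating proves (13).

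*Step 3: an upper bound for $\Psi$.* The increasing function $\psi(a)=a|a|$ satisfies
$$\tfrac12(a-b)^2\le|\psi(a)-\psi(b)|\le|a-b|(|a|+|b|).$$
Hence
$$\Psi\le2\sum_\pm\sum_{i,j}\bar H_{ij}\big(\pm(\psi(\alpha_{ij})-\psi(\beta_{ij}))\big)_+.$$
On a block indexed by two coarse cubes, $\alpha_{ij}$ depends only on $i$ and $\beta_{ij}$ only on $j$. By Lemma 4.3, we may apply (13) to each such block of $H^\pm-\bar H$. Summing over blocks shows that replacing $\bar H$ by $H^\pm$ costs at most $C\epsilon\eta^{-r}$. Thus
$$\Psi\le C\sum_\pm\sum_{i,j}H^\pm_{ij}\big(\pm(\alpha_{ij}-\beta_{ij})\big)_+(\|u_i\|+\|u_j\|)+C\epsilon\eta^{-r}.$$
Now $|\alpha_{ij}-\beta_{ij}-Z^u_{ij}|\le\eta(\|u_i\|+\|u_j\|)$, and the row sums of $H^\pm$ are at most $C$. Cauchy–Schwarz gives $\Psi\le C(\nu(u)+\eta+\epsilon\eta^{-r})$.

Choose $\eta$ small and then $\epsilon$ small. Comparison with Step 1 gives $\nu(u)\ge c$. ■

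*Proposition 4.5:* There is $c_0=c_0(r,R)>0$ such that w.h.p., for every admissible box and every $P\in\mathcal M$ with $\|P-D^*\|\le c_0\sqrt n$,
$$\|P-D^*\|\le C\big(\sqrt n\operatorname{dist}(P,\mathcal B)+\log n\big).$$

*Proof:* Write $E=P-D^*=Z+N$ as in Lemma 2.1(ii), so that $\|N\|\le C\|E\|^2/n$. Put $\gamma=\operatorname{dist}(P,\mathcal B)+\|N\|$. There is $D\in\mathcal B$ for which $Y:=D-D^*-Z$ satisfies $\|Y\|\le\gamma$.

A matrix in $\mathcal T(D^*)$ has entries of the form $b_i+b_j-\langle x_i,u_j\rangle-\langle x_j,u_i\rangle$. With $a_i=b_i-\langle x_i,u_i\rangle$, this reads
$$Z_{ij}=Z^u_{ij}+a_i+a_j.$$
We may assume that the minimum in Proposition 4.4 is attained at $v=0$. Since $D-D^*$ has zero diagonal, $2\|a\|\le\gamma$.

If $H^\pm_{ij}\ne0$, admissibility gives $\pm(D-D^*)_{ij}\le2t$. Hence
$$(\pm Z^u_{ij})_+\le2t+|Y_{ij}|+|a_i|+|a_j|.$$
The entries of $H^\pm$ are at most $1$ and the row sums are at most $C$, so $\nu(u)^2\le C(nt^2+\gamma^2)$. Proposition 4.4 now gives
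$$\|Z\|^2\le Cn\Big(\sum_i\|u_i\|^2+\|a\|^2\Big)\le C(n^2t^2+n\gamma^2).$$
Therefore $\|E\|\le C(\log n+\sqrt n\operatorname{dist}(P,\mathcal B)+\|E\|^2/\sqrt n)$. For small $c_0$ the last term is absorbed into the left side. ■

### D. The Algorithm and Its Convergence

As in [1], the starting matrix $D^{\rm sp}$ contains the squared shortest-path lengths in the graph with edge lengths $\delta_{ij}$. Increasing the penalty gradually is standard and is mentioned in [1]. We use the following schedule, where $C_0$ is a sufficiently large constant depending on $r$ and $R$.

**Algorithm 1** SQREDM with warm-up

1. Start from $D^{\rm sp}$.
2. For each $\rho'=1,2,4,\dots$ with $\rho'<\rho$, perform $\lceil C_0\rho'\rceil$ steps of (3) with penalty $\rho'$.
3. Call the result $D^0$ and iterate (3) with penalty $\rho$.

Positions $\widehat x_i$ are obtained from a matrix by classical scaling. Its RMSD is $(\frac1n\sum_i\|\widehat x_i-x_i\|^2)^{1/2}$ after the best alignment by an isometry.

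*Theorem 4.6:* There are positive constants $\sigma_0,n_0,c,C$, depending only on $r$ and $R$, with the following property. In the model of Sect. IV-A, let $\sigma\le\sigma_0$ and $n\ge n_0$. With probability at least $1-1/n$, the statements below hold for every admissible box and every $\rho\in[1,n^{3/2}/\log n]$.

(i) Problem (2) has a unique global minimizer $D_\rho$. Every sequence (3) with $\|D^0-D^*\|\le cn/\sqrt\rho$ satisfies
$$\|D^k-D_\rho\|\le n\,e^{-ck/\rho},\qquad k\ge0. \tag{14}$$

(ii) The sequence of Algorithm 1 satisfies (14), and its warm-up takes $O(\rho)$ steps. If $\sqrt\rho\,\big(\sigma+(\log n/n)^{2/r}\big)\le c$, then (14) holds for $D^0=D^{\rm sp}$ without any warm-up.

(iii) If $f_{\rm opt}$ is the optimal value of (1), then
$$g(D_\rho)\le\frac{C\sigma n^2}{\rho^2},\qquad f_{\rm opt}-\frac{C\sigma n^2}\rho\le f(D_\rho)\le f_{\rm opt}.$$

(iv) The positions obtained from $D_\rho$ satisfy
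$$\mathrm{RMSD}\le C\Big(\sigma\sqrt{\frac n{\rho(n+\rho)}}+\frac{\log n}n\Big).$$

*Proof:* We work on the events of Lemma 4.1 and Proposition 4.5. For $\rho\ge1$ we then have $\theta_\rho\ge c/\rho$ and $cn/\sqrt\rho\le s_\rho\le n/100$.

The gradient $\Xi$ of $f$ at $D^*$ has entries $-W_{ij}\xi_{ij}$. Thus $\|\Xi\|\le\sigma n$ and $f(D^*)\le\sigma^2n^2$. A symmetric matrix with independent centred entries bounded by $\sigma$ has spectral norm at most $C\sigma\sqrt n$ with probability at least $1-4e^{-n}$ [21, Cor. 4.4.8]. Applying this given the points, we may assume $\|\Xi\|_2\le C\sigma\sqrt n$. None of these events depends on $\rho$ or on the box.

(i) For small $\sigma_0$, Proposition 3.1 applies. Every global minimizer therefore satisfies
$$\|\widehat E\|^2+\rho\|\widehat V\|^2\le C\big(\sigma^2n^2/\rho+\sigma\sqrt n\,\|\widehat E\|\big). \tag{15}$$
In particular, $\|\widehat E\|\le C\sigma(n/\sqrt\rho+\sqrt n)$. We consider two cases.

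Case 1: $\rho\le n$. Then $\|\widehat E\|\le C\sigma n/\sqrt\rho$, and (15) gives $\|\widehat V\|\le C\sigma n/\rho$.

Case 2: $\rho>n$. Then $\|\widehat E\|\le C\sigma\sqrt n\le c_0\sqrt n$ for small $\sigma_0$. Since $\operatorname{dist}(\widehat P,\mathcal B)\le\|\widehat V\|$, Proposition 4.5 gives $\|\widehat E\|\le C(\sqrt n\|\widehat V\|+\log n)$. Substituting this into (15) yields
$$\|\widehat V\|^2\le C\Big(\frac{\sigma^2n^2}{\rho^2}+\frac{\sigma\sqrt n\log n}\rho\Big).$$
Hence $\|\widehat E\|\le C(\sigma n^{3/2}/\rho+\log n)$.

The upper limit on $\rho$ says that $\sqrt n\log n\le n^2/\rho$. So in both cases
$$\|\widehat V\|\le\frac{C\sqrt\sigma\,n}\rho,\qquad\|\widehat E\|\le C\Big(\frac{\sigma n^{3/2}}{\sqrt{\rho(n+\rho)}}+\log n\Big). \tag{16}$$
Because $n/\sqrt\rho\ge n^{1/4}$, these bounds imply (7) for small $\sigma_0$ and large $n_0$. Proposition 3.2 gives uniqueness. It also gives (14) whenever $\|D^0-D^*\|\le s_\rho$.

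(ii) A union bound over a grid shows that w.h.p. every point of $\mathcal Q$ is within $\eta_n=C(\log n/n)^{1/r}$ of a sample point.

If $d_{ij}>R$, divide the segment $[x_i,x_j]$ into equal pieces of length between $R/3$ and $R/2$. Move each interior division point to a nearest sample point. The result is a path in the graph with a bounded number of hops. Each hop has a component of at least $R/4$ along the segment and at most $2\eta_n$ across it. The Euclidean length of the path is thus at most $d_{ij}+C\eta_n^2$. If $d_{ij}\le R$, use the direct edge.

The measured length of any path lies between $1-\sigma$ and $1+\sigma$ times its Euclidean length. Therefore
$$\|D^{\rm sp}-D^*\|\le Cn(\sigma+\eta_n^2).$$
This proves the claim without warm-up. It also gives $\|D^{\rm sp}-D^*\|\le s_1$ for small $\sigma_0$ and large $n_0$.

Suppose the stage with penalty $\rho'$ starts within $s_{\rho'}$ of $D^*$. By (7) and (8), it ends within $s_{\rho'}/2$ of $D^*$ if $C_0$ is large. The next penalty $\rho''$ is at most $2\rho'$, so $s_{\rho''}\ge s_{\rho'}/\sqrt2$ by (4). By induction, $\|D^0-D^*\|\le s_\rho$. The stage lengths sum to $O(\rho)$.

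(iii) The bound on $g(D_\rho)=\frac12\|\widehat V\|^2$ follows from (16). Optimality and convexity of $f$ give
$$f(D_\rho)\le F_\rho(D_\rho)\le f_{\rm opt}\le f(D^*)\le f(D_\rho)+\|\Xi\|\|\widehat V\|+C\|\Xi\|_2\|\widehat E\|.$$
By (16) and the upper limit on $\rho$, the last two terms are at most $C\sigma n^2/\rho$.

(iv) Let $X,\widehat X\in\mathbb R^{n\times r}$ hold the centred true and estimated positions. Then $2XX^T=G(D^*)$ and $2\widehat X\widehat X^T=G(\widehat P)$. By [22, Lemma 5.4],
$$\min_{O^TO=I}\|\widehat X-XO\|^2\le\frac{\|\widehat X\widehat X^T-XX^T\|^2}{2(\sqrt2-1)\lambda_{\min}(X^TX)}\le\frac{C\|\widehat E\|^2}n.$$
Thus $\mathrm{RMSD}\le C\|\widehat E\|/n$, and (16) completes the proof. ■

Remarks:

(R1) The experiments in [1] use the fixed penalty $\rho=\sqrt n$ and $r\in\{2,3\}$. In our model, part (ii) covers that choice with no warm-up when $\sigma\le cn^{-1/4}$. For $\sigma=0$ the limit is $D^*$, because $F_\rho(D^*)=0$.

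(R2) Independence and centring of the errors enter only through the bound on $\|\Xi\|_2$. If $\sigma^2\rho\le c$, Theorem 3.3 gives part (i) for arbitrary errors with $|\xi_{ij}|\le\sigma$.

(R3) By part (iii), the limit is $\epsilon$-optimal for (1) in the sense of [1, Def. 3.1], with $\epsilon=C\sigma n^2/\rho^2$. In [1] this property is proved for global minimizers of (2), while accumulation points of the algorithm are only shown to be approximate KKT points.

## V. Conclusion

On dense random sensor networks with small bounded noise, SQREDM with a warm-up converges linearly to the unique global minimizer of the penalized stress for all $1\le\rho\le n^{3/2}/\log n$. The radio-range constraints carry the analysis beyond $\rho=n$ and give position error $O(\log n/n)$ at the top of this range.

The constants in Theorem 4.6 come partly from compactness and are not explicit. The theorem does not cover a radio range that shrinks with $n$, Gaussian noise of fixed variance, or larger penalties. In particular, it does not assert that (1) is solved exactly when the data are noisy.
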